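# A Local Stochastic Newton Algorithm and the Min-Max Error of One-Shot Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot averaging runs a local algorithm on each of $M$ machines, with $K$ samples each, and averages the outputs once. It works well for quadratic objectives, and we ask how far from quadratic the loss $\ell$ may be. For generalized linear objectives in arbitrary dimension, without strong convexity, we show that its min-max error is
$$\frac1{\sqrt{MK}}+\frac{\omega(K^{-1/4})^2}{\sqrt K}$$
up to logarithmic factors, where $\omega$ is the modulus of continuity of $\log\ell''$. The upper bound comes from a single-pass stochastic Newton method, and the lower bound holds for every local algorithm. Quasi-self-concordance is the critical condition: it already gives the rate of least squares, and every weaker Hölder condition gives a polynomially slower one. For logistic regression, we also show that the dependence on the norm $B$ of the minimizer is polynomial under a well-specified model, and of order $e^B$ in general.

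## 1 Introduction

The least communication that a parallel method can use is a single average of locally computed models (Zinkevich et al., 2010). Averaging reduces variance and leaves bias unchanged, so its success depends on how nearly unbiased a local algorithm can be. Quadratic objectives are favorable because the mean of SGD follows gradient descent exactly (Woodworth et al., 2020).

Bullins et al. (2021) build their method FedSN on this fact. It reduces a quasi-self-concordant (QSC) objective to a sequence of quadratics and solves each by one-shot averaging, so every Newton step costs communication. Their analysis rests on the local stability of the Hessian, and their running example is a generalized linear model with bounded third derivative.

We ask whether the two operations can be interchanged. *If each machine takes all of its Newton steps alone and the results are averaged once, what accuracy is possible, and how does it depend on the stability of the Hessian?*

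Earlier analyses of averaging do not answer this question. Some assume strong convexity or a similar growth condition (Zhang et al., 2013; Spiridonoff et al., 2021). Others concern the square loss (Zhang et al., 2015; Lin and Cevher, 2020), or fix the local algorithm to be empirical risk minimization (Shamir et al., 2014; Liu et al., 2020). Guarantees for jackknife bias correction restrict the dimension (Lin et al., 2024).

| Method | Rounds | Error | Loss |
|---|---|---|---|
| Single-machine SGD | 0 | $K^{-1/2}$ | convex |
| FedSN (Bullins et al., 2021) | polylog | $K^{-1/2}$ | QSC |
| Averaged ridge estimators (Proposition 1) | 1 | at least $K^{-2/3}$ | logistic |
| **LocalSN (Theorem 1)** | 1 | $(MK)^{-1/2}+K^{-1}$ | QSC |
| **LocalSN (Theorem 1)** | 1 | $(MK)^{-1/2}+K^{-(1+\nu)/2}$ | $\omega(r)=r^\nu$ |
| **Any one-shot average (Theorems 2, 3)** | 1 | at least $(MK)^{-1/2}+K^{-(1+\nu)/2}$ | $\omega(r)=r^\nu$ |

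*Table 1: Worst-case errors for generalized linear objectives with $K$ samples per machine and $0<\nu\le1$. The parameters $B$ and $\kappa$ of Section 2 are fixed, and logarithmic factors are omitted.*

#### Our results

In Section 3 we present Local-Stochastic-Newton (LocalSN) and bound its error for every concave modulus $\omega$ (Theorem 1). We then prove a matching lower bound for all local algorithms (Theorem 2). Together these show that averaging gives a linear speedup for up to about $\omega(K^{-1/4})^{-4}$ machines, and no further. For logistic regression, we determine the min-max error up to factors polynomial in $B$ and $\log MK$ (Theorem 3). Section 4 compares these results with other methods, and the appendices contain all proofs.

## 2 Preliminaries

We consider
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{(a,b)}\,\ell(\langle a,x\rangle;b),$$
where the loss is known and the distribution is not. We write $F^*$ for the minimum. Primes denote derivatives in the first argument, and we usually suppress $b$. We let $\|v\|_A^2=v^\top Av$, and $\|X\|_p$ is the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants.

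**Assumption 1.** We have $\|a\|\le1$, and $F$ has a minimizer with $\|x^*\|\le B$, where $B\ge1$. The loss is twice continuously differentiable, with $|\ell'|\le1$ and $0<\ell''\le1$.

Data of norm $D$ are covered by replacing $B$ with $DB$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(r)=1$ for $r\ge1$. We specify it by its values on $[0,1]$, and set $\Phi(r)=r\omega(r)$. By concavity, $\omega(r)\ge r$ on $[0,1]$, and
$$\omega(kr)\le k\,\omega(r),\qquad \Phi(kr)\le k^2\Phi(r)\qquad(k\ge1).\tag{1}$$

**Assumption 2.** $|\log\ell''(t)-\log\ell''(t')|\le\omega(|t-t'|)$ whenever $|t-t'|\le1$.

This makes $F$ locally stable, in the sense of Karimireddy et al. (2018), with factor $e^{\omega(r)}$ at radius $r\le1$. Quasi-self-concordance, $|\ell'''|\le\ell''$ (Bach, 2010), corresponds to $\omega(r)=r$.

For $\mu>0$, let $x(\mu)$ minimize $F_\mu=F+\frac\mu2\|\cdot\|^2$, and let $H(\mu)=\nabla^2F_\mu(x(\mu))$. Comparison with $x^*$ gives $\|x(\mu)\|\le B$ and $F_\mu(x(\mu))\le F^*+\mu B^2/2$. Our last parameter, $\kappa\ge1$, compares gradient noise with curvature.

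**Assumption 3.** $\mathbb E[\ell'(\langle a,x(\mu)\rangle)^2aa^\top]\preceq\kappa H(\mu)$ for all $\mu>0$.

The logistic loss $\log(1+e^{-bt})$, with $b=\pm1$, satisfies Assumption 2 for every modulus. With $\sigma(t)=1/(1+e^{-t})$, we call the model *well specified* if $\mathbb P(b=1\mid a)=\sigma(\langle a,x^*\rangle)$.

**Lemma 1.** *Assumption 3 holds whenever $(\ell')^2\le\kappa\ell''$ on $[-B,B]$. For logistic regression it holds with $\kappa=e^B$, and with $\kappa=5+B^2$ if the model is well specified.*

**Definition 1.** A *one-shot averaging method* applies an arbitrary, possibly randomized, local algorithm independently on each of $M$ machines. Machine $m$ receives $K$ i.i.d. samples and produces $\hat x^m\in\mathbb R^d$. The output is $\bar x=\frac1M\sum_m\hat x^m$, and its *error* is $\mathbb EF(\bar x)-F^*$. The local algorithm may depend on $\ell,d,M,K$ and all problem parameters.

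## 3 Main results

We first explain the rate informally. One machine can learn the predictions $\langle a,x^*\rangle$ to root-mean-square accuracy $K^{-1/4}$. If every prediction were this accurate, a Newton step would leave a Taylor remainder of size $\Phi(K^{-1/4})$. The squared bias would then be $\omega(K^{-1/4})^2/\sqrt K$.

However, the errors need not be spread evenly. A fraction $K^{-1/2}$ of the predictions may be off by a constant, which would erase the gain. Weaker regularization repairs these predictions but adds noise to all the others.

We therefore expand the loss around a *nonlinear* predictor $\tau=\tau(a)$, using the quadratic
$$Q_{\tau,\mu}(x)=\mathbb E\Big[\ell'(\tau)(\langle a,x\rangle-\tau)+\tfrac12\ell''(\tau)(\langle a,x\rangle-\tau)^2\Big]+\tfrac\mu2\|x\|^2 .$$
We decrease $\mu$ gradually. After each Newton step, each prediction moves only as far as is needed to agree with that step up to its noise level.

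**Algorithm 1: LocalSN** (run independently on each machine)

1. Set $\tau_0\equiv0$.
2. For $j=1,\dots,T$:
   - Start from $u=0$. For each of $n_j$ fresh samples $(a,b)$, put $\tau=\tau_{j-1}(a)$ and update
   $$u\leftarrow u-\eta_j\Big[\lambda_ju+\big(\ell'(\tau)+\ell''(\tau)(\langle a,u\rangle-\tau)\big)a\Big].$$
   Store the last iterate as $\hat x_j$.
   - Define $\tau_j(a)$ by projecting $\tau_{j-1}(a)$ onto $[\langle a,\hat x_j\rangle-s_j,\langle a,\hat x_j\rangle+s_j]$, and then onto $[-2B,2B]$.
3. Send $\hat x_T$ to be averaged.

| Hyperparameter setting | Description |
|---|---|
| $\theta$ with $\omega(\theta)=1/200$, and $C_2=30/\Phi(\theta)$ | Stability radius |
| $\bar\kappa=\kappa+B^2$, $\ p=20\log K$ | Noise level and moment order |
| $\lambda_0=2/\theta$, $\ T=\lceil(B/\theta)\log(\lambda_0K)\rceil$ | Initial penalty and Newton steps |
| $\varrho=(C_1\bar\kappa p^2T/K)^{1/4}$ | Critical radius |
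| $\lambda=\max\{(C_2T\Phi(\varrho))^2,\ B^{-1}\sqrt{p/(MK)}\}$ | Final penalty |
| $\lambda_j=\lambda_0(\lambda/\lambda_0)^{j/T}$, $\ s_j=\varrho^2/\sqrt{\lambda_j}$ | Penalties and thresholds |
| $n_j=\lfloor K/(2T)\rfloor$ for $j<T$, $\ n_T=\lfloor K/2\rfloor$, $\ \eta_j=p/(\lambda_jn_j)$ | Sample sizes and stepsizes |

*Table 2: Hyperparameters. Here $C_1$ is a sufficiently large absolute constant.*

The predictor $\tau_j$ is evaluated from $\hat x_1,\dots,\hat x_j$, so the method needs $O(Td)$ memory and $O(Td)$ time per sample. We use it when
$$C_2T\omega(\varrho)\le1.\tag{2}$$
Otherwise, each machine runs ordinary projected SGD with iterate averaging.

Several ingredients have precedents. Marteau-Ferey et al. (2019) follow the regularization path by Newton steps, and Bach and Moulines (2013) run SGD on quadratic models of the logistic loss. Our thresholding is related to Lepski's (1990) method, and to the use of nonlinear estimators for $\ell_q$ error by Donoho and Johnstone (1994). Here it serves to control the bias of Newton's method.

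Our first step is to show that the inner loop is nearly unbiased and has small noise in each fixed direction. Let $Q=Q_{\tau,\mu}$, with $|\tau|\le2B$, have Hessian $A$ and minimizer $y$. Put $g=\ell'(\tau)+\ell''(\tau)(\langle a,y\rangle-\tau)$. We call $Q$ *regular* if
$$\|y\|\le2B,\qquad\mathbb Eg^2\le5,\qquad\mathbb E[g^2aa^\top]\preceq10\kappa A .$$

**Lemma 2.** *Let $Q$ be regular, $2\le n\le K$ and $B^2\le K$. Suppose that $\eta=p/(\mu n)$ satisfies $\eta(1+\mu)\le1$ and $p\eta\bar\kappa\le c$. Then the $n$-th iterate $u_n$ of the inner loop satisfies*
$$\|\mathbb Eu_n-y\|\le2Be^{-p},\qquad\sup_{\|q\|\le1}\|\langle q,u_n-\mathbb Eu_n\rangle\|_p\le C\sqrt{p\eta\bar\kappa},\qquad\mathbb E\|u_n-\mathbb Eu_n\|_A^2\le20\eta .$$

Next, let $y_j$ minimize $Q_j=Q_{\tau_{j-1},\lambda_j}$, and write $x_j=x(\lambda_j)$ and $H_j=H(\lambda_j)$. Define
$$G_j=\{a:\ |\langle a,\hat x_i-y_i\rangle|\le s_i\text{ for all }1\le i\le j\}.$$
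The following deterministic lemma is the core of the analysis. It shows that $y_j$ tracks the regularization path, even though $\hat x_j$ may be far from it in norm.

**Lemma 3.** *Suppose that Assumptions 1–3 and (2) hold, and that $\mathbb P_a(a\notin G_{j-1})\le K^{-9}$. Then $\|y_j-x_j\|_{H_j}\le\theta\sqrt{\lambda_j}$, $H_j\preceq2\nabla^2Q_j$, and $Q_j$ is regular.*

Combining the two lemmas gives our upper bound.

**Theorem 1.** *Under Assumptions 1–3, for all $d,M\ge1$ and $K\ge2$, the method above satisfies*
$$\mathbb EF(\bar x)-F^*\le C_\omega\left(B\sqrt{\frac{\log K}{MK}}+(\kappa+B^2)B^5\log^5K\cdot\frac{\omega(K^{-1/4})^2}{\sqrt K}\right),$$
*where $C_\omega$ depends only on $\omega$.*

The lower bounds use the link between bias and polynomial approximation (see Paninski, 2003; Cai and Low, 2011). The mean of a local output is a polynomial of degree at most $K$ in the data distribution. We show that, along directions that one machine cannot resolve, an average of $M$ outputs can exploit only logarithmic degree.

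Put
$$L=\log(3MK),\qquad\xi=\frac{c_0}{MK},\qquad N=\lceil\log_2(12M^2/\xi^2)\rceil .$$
Since $\xi N^4\sqrt K\le C\sqrt\xi\log^4(1/\xi)$, we can fix an absolute constant $c_0\le1/100$ for which $\xi N^4\sqrt K\le10^{-5}$. Then $L\le N\le CL$.

**Lemma 4.** *Let $P_u=(1+u\phi)P_0$ for $u\in[-1,1]$, where $|\phi|\le1$, $\mathbb E_0\phi=0$ and $\mathbb E_0\phi^2\le1/(16K)$. Let $X$ be a real, possibly randomized, statistic of $K$ samples $z_1,\dots,z_K$. Let $\bar X$ be the average of $M$ independent copies, with $\mathbb E_0|\bar X|<\infty$.*

*There is an event $\mathcal T$, depending only on $\phi(z_1),\dots,\phi(z_K)$, and a polynomial $f$ of degree at most $N$, such that $m(u)=\mathbb E_u[X\mid\mathcal T]$ satisfies, for all $u\in[-1,1]$:*

*(a) $\Psi(m(u))\le2\,\mathbb E_u\Psi(\bar X)$ for every convex $\Psi\ge0$;*

*(b) $|f(u)-m(u)|\le\xi\,(|m(u)|+\mathbb E_0|\bar X|)$.*

We apply this to a loss that is exactly quadratic just to the left of the origin, and departs from that quadratic at rate $\omega$ to the right.

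**Theorem 2.** *For every modulus $\omega$ there is a single loss with the following property. For all $M,K$ and every one-shot averaging method, there is a distribution in dimension $\lceil\sqrt K\rceil$, satisfying Assumptions 1–3 with $B=1$ and $\kappa=16$, on which*
$$\mathbb EF(\bar x)-F^*\ge\frac c{L^9}\cdot\frac{\omega(K^{-1/4})^2}{\sqrt K}.$$

The same lemma shows that further smoothness does not improve on $1/K$, and that the factor $\kappa$ in Theorem 1 is needed.

**Theorem 3.** *For logistic regression under Assumption 1, every one-shot averaging method has worst-case error at least*
$$c\left(\frac1{\sqrt{MK}}+\frac1{L^5}\min\Big\{\frac{e^B}K,\frac1{\sqrt K}\Big\}\right).$$
*Over well-specified models, its worst-case error is at least $c\big(1/\sqrt{MK}+1/(KL^2)\big)$.*

Thus, for fixed $B\ge1$ and $\kappa\ge16$, the min-max error of one-shot averaging under Assumptions 1–3 is
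$$\tilde\Theta\left(\frac1{\sqrt{MK}}+\frac{\omega(K^{-1/4})^2}{\sqrt K}\right),$$
where $\tilde\Theta$ hides powers of $L$ and constants depending on $\omega,B,\kappa$. Moreover, Theorem 1, Lemma 1 and the $B/\sqrt K$ guarantee of SGD match both bounds of Theorem 3, up to factors polynomial in $B$ and $L$.

## 4 Comparison with related methods and lower bounds

#### Comparison with FedSN

Take a QSC loss with $B,\kappa=O(1)$, and allow $R$ rounds with $K$ samples per machine in each. Apart from exponentially decaying terms, FedSN guarantees
$$\tilde O\Big(\frac1{\sqrt{MK}}+\frac1{\sqrt KR}\Big).$$
With the same $KR$ samples per machine and one communication, LocalSN guarantees
$$\tilde O\Big(\frac1{\sqrt{MKR}}+\frac1{KR}\Big),$$
which improves both terms. On the other hand, FedSN applies beyond generalized linear objectives, and its bound does not involve $\kappa$. By Theorem 3, a single average cannot avoid this dependence.

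#### Comparison with averaged ridge estimators

For least squares in arbitrary dimension, averaging preserves the pooled rate for nearly $M=K$ machines (Lin and Cevher, 2020). Theorem 1 extends this to QSC losses. Averaging the usual local estimators does not achieve it.

**Proposition 1.** *Consider logistic regression with $B=1$ and $K\ge C$. Let each machine minimize its empirical loss plus $\frac\mu2\|x\|^2$. For every $M$ and every $\mu>0$, the average has worst-case error at least $cK^{-2/3}$.*

#### Comparison with other lower bounds

For black-box first-order methods on QSC objectives, the lower bound of Woodworth et al. (2021) is of order $K^{-1/2}$ in one round, up to logarithms. LocalSN is not subject to it, since it evaluates derivatives at a prediction that depends on the sample.

Hazan et al. (2014) showed that fast rates for logistic regression require a total sample size exponential in $B$. Theorem 3 places such a requirement on *each machine*. When $K\le e^{2B}$, averaging over polynomially many machines improves on one machine by at most a factor polynomial in $B$ and $\log K$.

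## 5 Conclusion

The accuracy of one-shot averaging is governed by the stability of the Hessian at radius $K^{-1/4}$. Quasi-self-concordance is the point at which a generalized linear objective becomes as easy to average as a quadratic one.

We have not optimized the powers of $B$ or the logarithms, and our method needs to know $B$, $\kappa$ and $\omega$. The lower bounds concern averaging, rather than arbitrary processing by a server. It would be interesting to know how many rounds of averaging are needed to remove the factor $e^B$.

## A Proof of Lemma 1

The first claim follows from $|\langle a,x(\mu)\rangle|\le B$. For the logistic loss, $(\ell')^2/\ell''=e^{-bt}$, which gives $\kappa=e^B$.

In the well-specified case, let $q=\sigma(\langle a,x(\mu)\rangle)$ and $q_*=\sigma(\langle a,x^*\rangle)$. By symmetry, suppose $q\le1/2$. Then
$$\mathbb E[(\ell')^2\mid a]\le q_*+\tfrac q2\le\tfrac52q+2(\sqrt{q_*}-\sqrt q)^2\le5\ell''+2\,\mathrm{KL}(q_*\|q),$$
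where KL is the Bernoulli divergence. Its expectation is $F(x(\mu))-F^*\le\mu B^2/2$. Hence
$$\mathbb E[(\ell')^2aa^\top]\preceq5\nabla^2F(x(\mu))+\mu B^2I\preceq(5+B^2)H(\mu).\qquad∎$$

## B Proof of Lemma 2

We use the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1). For real martingale differences $d_i$ and $p\ge2$,
$$\Big\|\sum d_i\Big\|_p\le C\sqrt p\,\Big\|\sum\mathbb E[d_i^2\mid\text{past}]\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_i|d_i|\big\|_p .\tag{3}$$

Let $P=I-\eta A$. Then $0\preceq P\preceq(1-\eta\mu)I$ and $\eta\sum_{i\ge0}AP^{2i}\preceq I$. Write $w=\ell''(\tau)\le1$, and note that $|g|\le5B$.

Put $v_k=u_k-y$ and $\gamma_k=g_k+w_k\langle a_k,v_k\rangle$, where $g_k,w_k,a_k$ belong to the sample used at step $k$. The stochastic gradient is $\mu u_k+\gamma_ka_k$, with conditional mean $Av_k$. Setting $\zeta_k=\gamma_ka_k-\mathbb E[\gamma_ka_k\mid u_k]$, we get
$$v_k=-P^ky-\eta\sum_{i<k}P^{k-1-i}\zeta_i .$$
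This proves the first claim, since $(1-\eta\mu)^n\le e^{-p}$.

For the second, let $V=\max_{k\le n}\sup_{\|q\|\le1}\|\langle q,v_k-\mathbb Ev_k\rangle\|_p$, which is finite. Fix $k$ and $q$, and put $q_i=P^{k-1-i}q$ and $d_i=\eta\langle q_i,\zeta_i\rangle$. Since $a_i$ is independent of $v_i$, we have $\|\gamma_i\|_p\le7B+V$. Therefore
$$\big\|\max_i|d_i|\big\|_p\le2n^{1/p}\eta(7B+V)\le2e\eta(7B+V).$$
Also,
$$\mathbb E[d_i^2\mid\text{past}]\le2\eta^2\,\mathbb E_{(a,b)}\big[\langle a,q_i\rangle^2(g^2+w\langle a,v_i\rangle^2)\big].$$
By Minkowski's inequality, the right side has $L^{p/2}$ norm at most $2\eta^2(10\kappa+(2B+V)^2)\|q_i\|_A^2$. Since $\eta\sum_i\|q_i\|_A^2\le1$, inequality (3) gives
$$V\le C\sqrt{p\eta}\,(\sqrt\kappa+B+V)+Cp\eta(B+V).$$
For small enough $c$, rearranging yields $V\le C\sqrt{p\eta\bar\kappa}\le1$.

For the third claim, $V\le1$ implies
$$\mathbb E\zeta_i\zeta_i^\top\preceq2\,\mathbb E[(g^2+1)aa^\top]+8B^2(1-\eta\mu)^{2i}\,\mathbb E[aa^\top].$$
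The first matrix has trace at most $12$. Hence
$$\mathbb E\|u_n-\mathbb Eu_n\|_A^2=\eta^2\sum_{i<n}\operatorname{tr}\big(AP^{2(n-1-i)}\mathbb E\zeta_i\zeta_i^\top\big)\le12\eta+8B^2\eta n(1-\eta\mu)^{2n-2}\le20\eta .\qquad∎$$

## C Proof of Lemma 3

**Parameters.** Condition (2) gives $\varrho\le1$, that is, $K\ge C_1\bar\kappa p^2T$. Hence $B^2\le K$, $\lambda_0\le T\le K$ and $n_j\ge K/(3T)$. We also have $\Phi(\varrho)\ge\varrho^2$ and $s_T\le\varrho/(C_2T\omega(\varrho))$. Together with (1), these give
$$\frac{C_2^2p^2B^2}K\le\lambda\le1,\qquad\frac BK\le s_1\le\dots\le s_T\le\theta,\qquad\omega(s_T)\le\frac1T,\tag{4}$$
$$p\eta_j\bar\kappa\le3s_j^2/C_1,\qquad\eta_j(1+\lambda_j)\le1 .\tag{5}$$
In particular, $\beta=K^{-9}$ satisfies $900B^2\beta\le\Phi(\theta)\lambda$. Note also that $\theta\le\omega(\theta)=1/200$.

**The path.** Write $t_j=\langle a,x_j\rangle$, $w_j=\ell''(t_j)$ and $|v|_j=\|v\|_{H_j}/\sqrt{\lambda_j}$. In this appendix, expectations and $L^2$ norms are over a fresh sample. We have
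$$\|v\|\le|v|_j,\qquad\|w_j^{1/2}\langle a,v\rangle\|_2\le\sqrt{\lambda_j}\,|v|_j .\tag{6}$$

The derivative of $x(\mu)$ with respect to $\log\mu$ is $-\mu H(\mu)^{-1}x(\mu)$. Its length is at most $B$ in the norm $\|\cdot\|_{H(\mu)}/\sqrt\mu$, and hence in the Euclidean norm. Since $\log(\lambda_{j-1}/\lambda_j)\le\theta/B$, we get $\|x(\mu)-x_j\|\le\theta$ for $\mu\in[\lambda_j,\lambda_{j-1}]$. On that interval, $H_j/\lambda_j\preceq e^{\theta+\omega(\theta)}H(\mu)/\mu$. Consequently,
$$|v|_j\le\tfrac32|v|_{j-1},\qquad|x_j-x_{j-1}|_j\le\tfrac32\theta,\qquad\tfrac45\le(w_j/w_{j-1})^{1/2}\le\tfrac54 .\tag{7}$$

**The induction.** Put $y_0=0$, and define
$$\varepsilon_j=|\tau_j-\langle a,y_j\rangle|,\qquad Z_j=\big\|\mathbf 1_{G_j}w_j^{1/2}\Phi(\varepsilon_j)\big\|_2 .$$
On $G_j$, both intervals used to define $\tau_j$ contain $\langle a,y_j\rangle$, provided $\|y_j\|\le2B$. In that case,
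$$\varepsilon_j\le\min\{2s_j,\ \varepsilon_{j-1}+|\langle a,y_j-y_{j-1}\rangle|\}\quad\text{on }G_j.\tag{8}$$

The hypothesis of the lemma at stage $j$ implies it at all earlier stages. We prove by induction that
$$|y_j-x_j|_j\le\theta,\qquad Z_j\le4j(1+2/T)^j\,\Phi(\varrho).\tag{9}$$
The second inequality implies $Z_j\le30T\Phi(\varrho)\le\Phi(\theta)\sqrt\lambda$. For $j=0$, (9) holds because $\varepsilon_0=0$, $\|x_0\|\le1/\lambda_0=\theta/2$ and $H_0\preceq2\lambda_0I$. Assume (9) for $j-1$. Then (7) gives $|y_{j-1}-x_j|_j\le3\theta$.

**The Newton step.** Write $\tau=\tau_{j-1}$, $G=G_{j-1}$ and $h=|\tau-t_j|$. On $G$ we have
$$h\le\varepsilon_{j-1}+|\langle a,y_{j-1}-x_j\rangle|\le5\theta,$$
so $\omega(h)\le1/40$ and $|\ell''(\tau)-w_j|\le w_j/20$. Off $G$, this difference is at most $1$. Thus
$$\nabla^2Q_j\succeq(1-\tfrac1{20}-\beta/\lambda)H_j\succeq\tfrac12H_j .$$

Since $\nabla F_{\lambda_j}(x_j)=0$, we have $\nabla Q_j(x_j)=\mathbb E[ra]$, where
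$$r=\ell'(\tau)+\ell''(\tau)(t_j-\tau)-\ell'(t_j)=\int_\tau^{t_j}(\ell''(\tau)-\ell''(t))\,dt .$$
Assumption 2 gives $|r|\le2w_j\Phi(h)$ on $G$, and $|r|\le5B$ everywhere. By (1), $\Phi(x+y)\le4\Phi(x)+4\Phi(y)$. Hence (6) and (7) give
$$\big\|\mathbf 1_Gw_j^{1/2}\Phi(h)\big\|_2\le5Z_{j-1}+4\omega(3\theta)\cdot3\theta\sqrt{\lambda_j}\le41\Phi(\theta)\sqrt{\lambda_j}.$$
For $v=x_j-y_j$, the Cauchy–Schwarz inequality now yields
$$\tfrac12\lambda_j|v|_j^2\le\langle\nabla Q_j(x_j),v\rangle\le\big(82\Phi(\theta)\lambda_j+5B\beta\big)|v|_j\le100\Phi(\theta)\lambda_j|v|_j .$$
Therefore $|y_j-x_j|_j\le200\Phi(\theta)=\theta$. In particular, $\|y_j\|\le2B$ and $|y_j-y_{j-1}|_j\le4\theta$.

**Regularity.** On $G$, we have $|g-\ell'(t_j)|\le|r|+\ell''(\tau)\theta\le w_j$. Thus $g^2\le2\ell'(t_j)^2+2w_j\le4$ on $G$, while $g^2\le25B^2$ everywhere. It follows that $\mathbb Eg^2\le5$ and
$$\mathbb E[g^2aa^\top]\preceq(2\kappa+2)H_j+25B^2\beta I\preceq5\kappa H_j\preceq10\kappa\nabla^2Q_j .$$

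**The thresholding step.** It remains to show that $Z_j\le(1+2/T)Z_{j-1}+4\Phi(\varrho)$. If $s_j\le\varrho$, then (8) gives $Z_j\le\Phi(2s_j)\le4\Phi(\varrho)$.

Suppose that $s_j>\varrho$, and work on $G_j$. For $0\le x\le y$, (1) implies $\Phi(y)-\Phi(x)\le2\omega(y)(y-x)$. So (8) gives
$$\Phi(\varepsilon_j)\le\Phi(\varepsilon_{j-1})+4\omega(s_j)\,|\langle a,y_j-y_{j-1}\rangle| .\tag{10}$$

We also need to account for the change of weight. Put $\Delta=|t_j-t_{j-1}|$ and $\varepsilon=\varepsilon_{j-1}$. We have $w_j^{1/2}\le(1+\omega(\Delta))w_{j-1}^{1/2}$, and concavity gives $\varepsilon\,\omega(\Delta)\le(\varepsilon+\Delta)\omega(\varepsilon)$. Hence
$$w_j^{1/2}\Phi(\varepsilon)\le(1+\omega(\varepsilon))\,w_{j-1}^{1/2}\Phi(\varepsilon)+\omega(\varepsilon)^2w_{j-1}^{1/2}\Delta .$$
By (4), $\omega(\varepsilon)\le2\omega(s_j)\le\min\{2/T,1/100\}$. The last term is therefore at most $\omega(s_j)w_j^{1/2}\Delta$. Combining this with (10), (6) and (7),
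$$Z_j\le(1+2/T)Z_{j-1}+(16\theta+\tfrac32\theta)\,\omega(s_j)\sqrt{\lambda_j}.$$
Finally, since $\omega(s)/s$ is nonincreasing,
$$\omega(s_j)\sqrt{\lambda_j}=\varrho^2\,\frac{\omega(s_j)}{s_j}\le\Phi(\varrho).$$
This completes the induction. ∎

## D Proof of Theorem 1

By (1) and $T\le C_\omega B\log K$,
$$B^2(C_2T\Phi(\varrho))^2\le C_1C_2^2\,\bar\kappa B^2p^2T^3\,\Phi(K^{-1/4})^2\le C_\omega\bar\kappa B^5\log^5K\cdot\frac{\omega(K^{-1/4})^2}{\sqrt K}.$$
It therefore suffices to prove that the error is at most $C\lambda B^2$. If (2) fails, then $\lambda\ge\varrho^2\ge K^{-1/2}$, and the standard $B/\sqrt K$ bound for SGD suffices. So assume (2).

We may also assume $M\le K$. Indeed, by (4) the hyperparameters are the same for all $M\ge K$. By convexity, averaging more independent copies cannot increase the error.

**Success of each stage.** On one machine, let $\mathcal E_j$ be the event that
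$$\mathbb P_a\big(|\langle a,\hat x_i-y_i\rangle|>s_i\big)\le K^{-10}\quad\text{for all }i\le j.$$
Condition on the first $j-1$ stages, and suppose $\mathcal E_{j-1}$ holds. Lemma 3 applies because $T\le K$, and Lemma 2 then applies by (5). For large enough $C_1$ and each fixed $a$,
$$\|\langle a,\hat x_j-y_j\rangle\|_p\le2BK^{-20}+C\sqrt{3/C_1}\,s_j\le s_j/e .\tag{11}$$
Thus $|\langle a,\hat x_j-y_j\rangle|>s_j$ with probability at most $e^{-p}=K^{-20}$. By Fubini's theorem and Markov's inequality, $\mathcal E_j$ fails with conditional probability at most $K^{-10}$. Consequently, $\mathcal E_{T-1}$ holds on all machines except with probability $K^{-8}$.

In the last stage, the update always gives $\|u_{k+1}\|\le(1-\eta_T\lambda)\|u_k\|+3B\eta_T$. So $\|\bar x\|\le3B/\lambda\le3K$. Since $F$ is $1$-Lipschitz, the exceptional event contributes at most $4K^{-7}$ to the error.

**Averaging.** Condition on the first $T-1$ stages of all machines, outside the exceptional event. Let $U=\bar x-x_T$. The last stages are conditionally independent, so Lemmas 2 and 3 give
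$$\|\mathbb EU\|_{H_T}\le\theta\sqrt\lambda+4Be^{-p}\le\sqrt\lambda,\qquad\mathbb E\|U-\mathbb EU\|_{H_T}^2\le\frac{40\eta_T}M\le\frac{120p}{\lambda MK}\le120\lambda B^2 .$$
Lemma 3 and (11) also give $\|\langle a,U\rangle\|_p\le2\theta\le1/e$ for every $a$.

Treating $|h|\le1$ and $|h|>1$ separately, we have
$$\ell(t+h)-\ell(t)-\ell'(t)h\le2\ell''(t)h^2+|h|^p .$$
Since $x_T$ minimizes $F_\lambda$, it follows that
$$\mathbb EF(\bar x)\le\mathbb EF_\lambda(\bar x)\le F_\lambda(x_T)+2\,\mathbb E\|U\|_{H_T}^2+e^{-p}\le F^*+C\lambda B^2 .\qquad∎$$

## E Proof of Lemma 4

The likelihood ratio of the $K$ samples is
$$\prod_{i=1}^K(1+u\phi(z_i))=\sum_{k=0}^Ku^kS_k,$$
where $S_k$ is the $k$-th elementary symmetric polynomial in the $\phi(z_i)$. By independence, $\mathbb E_0S_k^2=\binom Kk(\mathbb E_0\phi^2)^k\le16^{-k}$. Hence $W=\sum_k2^k|S_k|$ satisfies $\mathbb E_0W^2\le4$.

Let $\mathcal T=\{W\le4M/\xi\}$. For every $u\in[-1,1]$,
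$$\mathbb P_u(\mathcal T^c)\le\mathbb E_0[W\mathbf 1_{\mathcal T^c}]\le\xi/M .$$
Thus $\mathcal T$ holds on all machines with probability at least $1/2$. Conditionally on this event, $\bar X$ has mean $m(u)$. Jensen's inequality proves (a).

Independence and Jensen's inequality give $\mathbb E_0|X-\mathbb E_0X|\le M\,\mathbb E_0|\bar X-\mathbb E_0\bar X|$. So $\mathbb E_0|X|\le3M\,\mathbb E_0|\bar X|$. Now $\mathbb P_u(\mathcal T)\,m(u)=\sum_kc_ku^k$, where $c_k=\mathbb E_0[X\mathbf 1_{\mathcal T}S_k]$, and
$$\sum_k2^k|c_k|\le\frac{4M}\xi\,\mathbb E_0|X|\le\frac{12M^2}\xi\,\mathbb E_0|\bar X| .$$
Take $f(u)=\sum_{k\le N}c_ku^k$. The omitted terms total at most $\xi\,\mathbb E_0|\bar X|$. Since $1-\mathbb P_u(\mathcal T)\le\xi$, this proves (b). ∎

## F Proof of Theorem 2

We use Chebyshev's extremal inequality (Rivlin, 1990). If $f$ has degree at most $N$, and $|f|\le\delta$ at the points $\cos(k\pi/N)$ for $0\le k\le N$, then
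$$|f(\pm(1+h))|\le\delta\cosh\big(N\operatorname{arccosh}(1+h)\big)\le\delta e^{N\sqrt{2h}}\qquad(h\ge0).\tag{12}$$

**The loss.** Let $\ell(t;b)=\varphi(t)-bt/2$ for $b=\pm1$, where $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(t)=\tfrac1{16}\exp\Big(\tfrac12\omega(t_+)-\tfrac12(|t|-1)_+\Big).$$
Then $|\varphi'|\le3\sqrt e/16<1/2$ and $0<\varphi''\le1$. Assumption 2 holds because $\omega$ is subadditive and $\omega(r)\ge r$ on $[0,1]$. Since $\varphi''\ge1/16$ on $[-1,1]$, Lemma 1 gives $\kappa=16$ when $B=1$.

**The distributions.** Let $d=\lceil\sqrt K\rceil$ and $r=d^{-1/2}$. Draw $a$ uniformly from the basis vectors $\mathbf e_1,\dots,\mathbf e_d$, and let $\mathbb E[b\mid a=\mathbf e_i]=ru_i/8$, with $u_i\in[-1,1]$. Then
$$F(x)-F^*=\frac1d\sum_{i=1}^d\Psi_{u_i}(x_i),$$
where $\Psi_u$ is the function $\varphi(t)-rut/16$ minus its minimum.

The minimizer $t(u)$ of $\Psi_u$ solves $16\varphi'(t)=ru$. For $u\le0$, this gives $t(u)=ru$. On $[0,1]$, concavity of $\omega$ gives $t+\Phi(t)/4\le16\varphi'(t)\le2t$. So for $u>0$ we have $ru/2\le t(u)\le ru$, and
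$$ru-t(u)\ge\tfrac14\Phi(ru/2)\ge\tfrac1{16}u^2\Phi(r).\tag{13}$$
In particular, $\|x^*\|\le r\sqrt d=1$. Since $\varphi''\ge1/32$ on $[-2,2]$,
$$\Psi_u(t)\ge\tfrac1{64}\min\{|t-t(u)|^2,\ |t-t(u)|\}.\tag{14}$$

**Reduction to one coordinate.** Let $\mathcal U$ consist of the $N+1$ points $(\cos(k\pi/N)-1)/2$, which include $0$, together with $u_*=1/(4N^2)$. Suppose the method has error at most $\epsilon$ on all these distributions.

Average over $(u_1,\dots,u_d)\in\mathcal U^d$ and over $i$. We find a coordinate $i$, and values of the other parameters, for which
$$\mathbb E_u\Psi_u(\bar x_i)\le\epsilon':=(N+2)\epsilon\quad\text{for every }u=u_i\in\mathcal U .$$
We may assume $\epsilon'<1/128$, since otherwise the theorem holds. Then (14) gives $\mathbb E_0|\bar x_i|\le3$.

Apply Lemma 4 to the $i$-th coordinate of the local output, with $\phi=\frac r8b\,\mathbf 1\{a=\mathbf e_i\}$. This is allowed because $\mathbb E_0\phi^2=1/(64d^2)\le1/(16K)$. By (a), (b) and (14),
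$$|f(u)-t(u)|\le\delta:=\sqrt{128\epsilon'}+5\xi\qquad(u\in\mathcal U).$$

**Extrapolation.** The polynomial $f(u)-ru$ is bounded by $\delta$ at the $N+1$ nodes in $[-1,0]$. By (12), it is bounded by $e\delta$ at $u_*$. Together with (13), this gives
$$4\delta\ge ru_*-t(u_*)\ge\frac{\Phi(r)}{256N^4}.$$
We have $\Phi(r)\ge\frac12\Phi(K^{-1/4})\ge1/(2\sqrt K)$. By our choice of $c_0$, the term $20\xi$ is at most half of the right side. Hence $\epsilon'\ge c\,\Phi(K^{-1/4})^2/N^8$, and dividing by $N+2$ proves the theorem. ∎

## G Proof of Theorem 3

Let $\epsilon$ be the worst-case error over the class under consideration. The first two constructions are well specified.

Put $\psi(t)=\mathrm{KL}(\sigma(1)\|\sigma(t))$. Since $\psi''=\sigma'\ge1/10$ on $[-2,2]$, we have $\psi(t)\ge\frac1{20}\min\{|t-1|^2,|t-1|\}$.

**The statistical term.** We use Assouad's argument. Let $d=\lceil\sqrt{MK}\rceil$, let $a$ be a uniform basis vector, and draw $x^*$ uniformly from $\{\pm d^{-1/2}\}^d$. Flipping one sign changes the law of all $MK$ samples by at most $MK/(2d^2)\le1/2$ in KL divergence. By Pinsker's inequality, each sign is missed with probability at least $1/4$. Each miss costs at least $1/(20d^2)$, so $\epsilon\ge1/(80d)$.

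**The term $1/(KL^2)$.** In dimension one, let $q=1/(32K)$. Let $a=1$ with probability $q(1+u)$, and $a=0$ otherwise. The labels follow the logistic model with $x^*=1$ or with $x^*=-1$.

For either sign, this is a family as in Lemma 4, with $\phi=1$ on $\{a=1\}$ and $\phi=-q/(1-q)$ elsewhere. The two families have the same event $\mathcal T$ and coincide at $u=-1$, so they have the same $m(-1)$. By symmetry, assume $m(-1)\le0$, and take $x^*=1$.

Let $\Delta=1/(100N^2)$, and suppose $\epsilon\le q\Delta/160$. The excess risk of $x$ is $q(1+u)\psi(x)$, so $\mathbb E_0|\bar x|\le3$. On $[-1+\Delta,1]$, part (a) of Lemma 4 gives $|m(u)-1|\le1/2$, and part (b) gives $|f(u)-1|\le0.6$. By (12),
$$f(-1)\ge1-0.6e^{0.2}>1/4 .$$
But (b) and $m(-1)\le0$ give $f(-1)\le3\xi$, a contradiction. Hence $\epsilon\ge c/(KL^2)$.

**The exponential term.** Let $V>0$ solve $e^V=10^4N(V+2)$. Then $V\ge9$ and $L\le e^V\le CL\log(2L)$. Put
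$$\gamma=\min\{B-V-1,\ \tfrac12\log K\}.$$
If $\gamma<V$, then $\min\{e^B,\sqrt K\}\le e^{2V+1}\le CL^3$, and the previous bound already proves the claim. So assume $\gamma\ge V$.

We work in dimension two. Choose $\vartheta\in(0,\pi/2)$ with $\sin^2\vartheta=V/(V+\gamma+1)$, and use the coordinates $v=x_1\sin\vartheta$ and $t=x_2\cos\vartheta$. Every point with $|v|\le V$ and $|t|\le\gamma+1$ has $\|x\|\le V+\gamma+1\le B$. Set
$$\chi=\frac{e^{V-\gamma}}{40},\qquad q=\min\Big\{\frac1{20\gamma^2},\frac1{16K\chi^2}\Big\}.$$
Define $P_u$ as follows.

- With probability $1-q$, let $a=(0,\gamma^{-1}\cos\vartheta)$ and $\mathbb P(b=1)=\sigma(1)$.
- With probability $q/2$ for each sign, let $a=(\pm\sin\vartheta,\cos\vartheta)$ and $\mathbb Eb=\pm\chi u$.

This is a family as in Lemma 4, with $\mathbb E_0\phi^2=q\chi^2\le1/(16K)$. Let $\varphi_0(t)=\log(2\cosh(t/2))$. Up to an additive constant, the objective is the coercive function
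$$F^{u}(v,t)=(1-q)\psi(t/\gamma)+\tfrac q2\big[\varphi_0(t+v)+\varphi_0(t-v)-\chi uv\big].$$
Call a point *good* if its excess risk is at most $qe^{-\gamma}/2$.

When $|t-\gamma|\ge1$, the derivative $\partial_tF^u$ has the sign of $t-\gamma$, and its magnitude is at least $(1-q)/(10\gamma^2)-q/2\ge q$. So minimizers have $|t-\gamma|\le1$, and good points have $|t-\gamma|\le2$.

In the other coordinate,
$$\partial_vF^u=\tfrac q2\,(J(v)-\chi u),\qquad J(v)=\frac{\sinh v}{\cosh t+\cosh v}.$$
The function $J$ is odd and increasing. For $|t-\gamma|\le2$, it satisfies
$$J(1)\le18e^{-\gamma},\qquad J(V)\ge\frac{\sinh V}{2\cosh(\gamma+2)}\ge2\chi .$$
The second inequality shows that minimizers have $|v|\le V$, so $\|x^*\|\le B$. It also shows that good points have $|v|\le V+1$.

Let $u_0=800e^{-V}$, so that $\chi u_0=20e^{-\gamma}$. By the first inequality, $\partial_vF^{u_0}\le-qe^{-\gamma}$ for $v\le1$. Hence good points have $v\ge1/2$ when $u=u_0$. By symmetry, they have $v\le-1/2$ when $u=-u_0$.

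Suppose now that $\epsilon\le qe^{-\gamma}/4$. Since $F^0\ge q|v|/2$ and $\min F^0\le q\varphi_0(\gamma)$, the $v$-coordinate of $\bar x$ has $\mathbb E_0|\bar v|\le\gamma+2$. Apply Lemma 4 to this coordinate, with $\Psi(v)=\min_tF^u(v,t)-\min F^u$. By (a), $m(u)$ is the $v$-coordinate of a good point. By (b), $|f-m|\le\xi(2\gamma+3)\le0.1$. Therefore
$$\max_{[-1,1]}|f|\le V+2,\qquad f(u_0)-f(-u_0)\ge0.8 .$$
Bernstein's inequality states that $|f'(u)|\le N\max_{[-1,1]}|f|/\sqrt{1-u^2}$ (Rivlin, 1990). Since $u_0\le1/2$, it gives
$$f(u_0)-f(-u_0)\le4u_0N(V+2)=0.32,$$
a contradiction.

Thus $\epsilon>qe^{-\gamma}/4$. Using $e^{2\gamma}\le K$ and $\gamma\le e^V$, we conclude that
$$\epsilon\ge\frac{c\,e^{\gamma-2V}}K\ge\frac{c\,e^{-3V}\min\{e^B,\sqrt K\}}K\ge\frac c{L^4}\min\Big\{\frac{e^B}K,\frac1{\sqrt K}\Big\}.\qquad∎$$

## H Proof of Proposition 1

Let $\delta=K^{-1/3}$, and let $\hat x$ be a local minimizer. By Jensen's inequality, it suffices to show that $F(\mathbb E\hat x)-F^*\ge c\delta^2$.

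**Case $\mu\ge\delta^2$.** Take $d=1$, $a\equiv\delta$, and the well-specified model with $x^*=1$. If $\bar b$ is the mean local label, then
$$\mu\hat x+\tfrac\delta2\tanh(\delta\hat x/2)=\tfrac\delta2\bar b .$$
Since $\mathbb E|\bar b|\le\delta/2+K^{-1/2}\le3\delta/2$, we get $\mathbb E|\hat x|\le3/4$. The excess risk is therefore at least $c\delta^2$.

**Case $\mu<\delta^2$.** Let $b\equiv1$. With probability $1/2$, let $a=-\mathbf e_0/\sqrt2$. Otherwise let $a=(\mathbf e_0\pm\mathbf e_i)/\sqrt2$, with a uniform sign and a uniform $i\in\{1,\dots,d\}$. Then $\mathbb Ea=0$, so $x^*=0$. Writing $t=\langle\mathbf e_0,x\rangle/\sqrt2$, convexity gives $F(x)-F^*\ge\log\cosh(t/2)$.

Since $\|\hat x\|\le1/\mu$, repeated indices $i$ have a vanishing effect on $\mathbb E\hat x$ as $d\to\infty$. So consider samples without repeats, and let $\hat q$ be the fraction of the second type. The optimality conditions are
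$$2\mu t=\hat q\,\sigma(-t-h)-(1-\hat q)\sigma(t),\qquad h=\frac{\sigma(-t-h)}{2\mu K}.$$
The second equation defines $h$ as a function of $t$, and the right side of the first is then decreasing in $t$.

At $t_0=-\delta/32$, we have $h\ge\min\{1,\sigma(-1)\delta/2\}\ge\delta/8$. The right side is then at most $-\delta/140+|\hat q-\frac12|$, while $2\mu t_0\ge-\delta^3/16$. For large $K$, it follows that $t<t_0$ whenever $|\hat q-\frac12|\le\delta/200$. By Hoeffding's inequality, this fails with probability at most $2e^{-cK^{1/3}}$.

If $0<\hat q<1$, the first equation forces $t\le\log K$. The cases $\hat q=0$ and $\hat q=1$ are equally likely, and their values of $t$ have a nonpositive sum. Hence $\mathbb Et\le-\delta/64$ for large $K$ and $d$, and the excess risk is at least $c\delta^2$. ∎
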